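# Undecidable dynamics against semi-cooperative strategies in the repeated prisoner's dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the repeated prisoner's dilemma with Smale's payoffs $0,1,2,3$, in which the players see only the exact vector of average payoffs. Plaskacz and Zwierzchowska proved that two semi-cooperative strategies produce convergent averages, even if they aim at different points of the $\beta$-core. We ask whether the game can still be forecast when one player is semi-cooperative and the other cooperates on a polygonal set.

We determine the smallest closed region containing the limit sets of all divergent trajectories, and we show that no algorithm decides convergence. Undecidability holds against every semi-cooperative strategy, including Smale's good strategy. The opponent need only change a semi-cooperative strategy in an arbitrarily small neighbourhood of mutual defection, and the changed strategy still belongs to a globally attracting equilibrium. Deciding whether all trajectories keep their limit after a rational polygonal change in that neighbourhood is $\Pi^0_2$-complete. In contrast, against a polygonal simple strategy whose line avoids the four stage payoffs, every polygonal opponent yields convergence, and for rational data the limit is computable.

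## 1. Introduction

By a theorem of R. Aumann [4], payoffs in the $\beta$-core of a game can be sustained by strong equilibria of the repeated game. The theorem does not say what happens when the players take their strategies from different equilibria. S. Plaskacz and J. Zwierzchowska [11] examined this situation for the prisoner's dilemma

$$
\begin{array}{c|c|c}
 & C & D\\ \hline
C & (2,2) & (0,3)\\ \hline
D & (3,0) & (1,1)
\end{array}\tag{1}
$$

All results below concern this matrix. As in S. Smale's paper [12], a player's action depends only on the current average payoff $x=(x_1,x_2)$, which lies in the convex hull $\mathfrak S$ of the four payoffs. A strategy is therefore given by its *cooperation set* in $\mathfrak S$.

In [11], *semi-cooperative strategies* are attached to each point of the $\beta$-core other than its two ends. Smale's good strategies are those attached to $(2,2)$. If player 1 aims at $a$ and player 2 at $b$, all trajectories converge to one point $y$, which is described explicitly. Within this family, the result of a disagreement can be forecast.

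Our question is whether one semi-cooperative player is enough for a forecast. The opponent's strategy should have a finite description, so we assume that its cooperation set is *polygonal*, that is, a finite Boolean combination of half-planes. The semi-cooperative strategies themselves are of this kind.

Theorem 4.1 says where convergence can fail. Let $G$ be the closure of the set on which player 1 cooperates although $x_1\le x_2$. Against a polygonal opponent, a trajectory either converges or has its limit set in $G$, and no smaller closed set has this property. If player 1 is an egoist ($a_1>a_2$), then $G$ shrinks to $(1,1)$ as his tolerance $\varepsilon$ tends to zero.

The main result is Theorem 4.2. Fix any two semi-cooperative strategies and a sufficiently small neighbourhood $U$ of $(1,1)$. Given a program, we compute an integer $L$ and remove a rational polygonal subset of $U$ from the cooperation set of player 2. After $Ln$ initial rounds of mutual defection,

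$$
\text{the average payoff}\quad
\begin{cases}
\text{converges to } y & \text{if the program halts on input } n,\\
\text{stays in } U \text{ and diverges} & \text{otherwise.}
\end{cases}
$$

The changed strategy still belongs to a globally attracting equilibrium with payoff $b$. We also control the trajectories from all real initial points, which gives $\Pi^0_2$-completeness of global convergence to $y$ (Corollary 4.3). The polygons are specially built, and we claim nothing about generic polygons or noisy observations.

The closest work besides [11] is that of E. Akin [1]. He showed that a *simple* strategy, which switches across a single separation line, confines the limit set to that line. Two simple strategies with different lines therefore give convergence. Corollary 3.4 obtains convergence against every polygonal opponent, provided the simple strategy is polygonal and its line avoids the four payoffs. Limit sets larger than a point are also considered in [1], and we claim no novelty for the mere existence of divergent trajectories.

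Undecidability is known for general piecewise affine maps [5, 7] and for replicator learning in specially designed games [2, 10]. In our setting the $2\times2$ game and one of the two strategies are given in advance. For planar flows with piecewise constant derivative, reachability is decidable [3]; our construction relies on time being discrete. The idea of computing by divisibility tests and multiplications is J. Conway's [8], and the hardness result from which we reduce is due to Endrullis, Grabmayer and Hendriks [9].

## 2. Semi-cooperative strategies in the repeated prisoner's dilemma

The formula

$$x=(1-p+2q,\ 1+2p-q)$$

defines an affine bijection from the square $\Sigma=[0,1]^2$ onto $\mathfrak S$, and we identify the two sets. After an actual history, $p$ and $q$ are the frequencies with which players 1 and 2 have cooperated. We write $z=(p,q)$ and name the vertices of $\Sigma$ by action profiles:

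$$CC=(1,1),\qquad CD=(1,0),\qquad DC=(0,1),\qquad DD=(0,0).$$

A *trajectory* of a profile $(K_1,K_2)$ of cooperation sets starts at an integer time $t_0\ge1$ from any point of $\Sigma$ and satisfies

$$(t+1)z_{t+1}=tz_t+e_t,\qquad e_t=(\mathbf 1_{K_1}(z_t),\mathbf 1_{K_2}(z_t)).$$

We call $(e_t)$ the *play*. Every affine function $h$ satisfies

$$(t+1)h(z_{t+1})=t\,h(z_t)+h(e_t).\tag{2}$$

The steps have length $O(1/t)$, so the set $\Omega$ of limit points is compact and connected [1, Proposition 2.1]. A polygonal set is *rational* if it is described by inequalities with rational coefficients.

Let $B$ be the set of $\beta$-core payoffs without its ends $(1,2.5)$ and $(2.5,1)$. A payoff $v=(v_1,v_2)$ belongs to $B$ when one of its coordinates $p_v,q_v$ equals $1$ and the other exceeds $\frac12$.

For $v\in B$ and $\varepsilon>0$, the semi-cooperative player 1 cooperates exactly when $x_1\ge1$, $x_2\le v_2$, and $x$ is at distance less than $\varepsilon$ from the part of $\mathfrak S$ on or below the line through $(1,1)$ and $v$. In our coordinates,

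$$K_1(v,\varepsilon)=\{\ell_1\ge0,\ \ell_2>0,\ \ell_3\ge0\},$$

$$\ell_1=2q-p,\qquad \ell_2=\kappa q+\eta-p,\qquad \ell_3=\tfrac12(q+v_2-1)-p.$$

Here $\kappa=p_v/q_v$, and $\eta$ is $\varepsilon$ times a positive constant depending on $v$.

Write $\min_i\ell_i=F_1(q)-p$. Then player 1 *follows the threshold* $F_1$: he cooperates if $p<F_1(q)$ and defects if $p>F_1(q)$. The set $K_2(v,\varepsilon)$ and its threshold $F_2(p)$ are obtained by exchanging the players. Both thresholds are increasing and concave, and $F_i(s)=2s$ for small $s$. Moreover, $F_1(q_v)=p_v$ and $F_2(p_v)=q_v$.

We call a profile a *$v$-equilibrium* if it has the following two properties.

- All its trajectories converge to $v$.
- The strategy of each player $i$ ensures $\liminf x_i\ge1$ and $\limsup x_j\le v_j$, whatever the opponent $j$ does.

With upper limits of averages as payoffs, such a profile is a Nash equilibrium from every initial state.

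**Theorem 2.1** ([11, Theorems 4.1 and 4.2]). *Let $a,b\in B$ and $\varepsilon_1,\varepsilon_2>0$. All trajectories of $(K_1(a,\varepsilon_1),K_2(b,\varepsilon_2))$ converge to one point $y$. If $a=b$, the profile is an $a$-equilibrium.*

## 3. Limit properties of the systems generated by polygonal strategies

The first lemma is a variant of [1, Lemma 2.3], in the spirit of Blackwell's approachability [6].

**Lemma 3.1.** *Let $h$ be the minimum of finitely many affine functions $h_i$. Suppose that, for large $t$, $h(z_t)>0$ implies $h_i(e_t)\le0$ for all $i$. Then $t\,h(z_t)$ is bounded above. In particular, $h\le0$ on $\Omega$.*

*Proof.* By (2), the sequence $t\,h(z_t)$ has bounded increments, and for large $t$ it does not increase when it is positive. ∎

Taking $h=1-x_i$ and $h=x_j-v_j$, we obtain:

$$K_i\subset\{x_i\ge1,\ x_j\le v_j\}\quad\Longrightarrow\quad K_i\text{ ensures }\liminf x_i\ge1,\ \ \limsup x_j\le v_j.\tag{3}$$

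We shall need Theorem 2.1 for slightly more general thresholds. The proof is the usual comparison of upper and lower limits in a monotone system.

**Lemma 3.2.** *Let $F_1,F_2:[0,1]\to[0,\infty)$ be continuous and nondecreasing, with $F_2(s)\le2s$. Put $\hat F_i=\min(1,F_i)$ and $\Psi=\hat F_1\circ\hat F_2$. Assume that, for some $p^*\in(0,1]$, we have $\Psi(s)>s$ on $(0,p^*)$ and $\Psi(s)<s$ on $(p^*,1]$.*

*Let $0<r<1$. Suppose that, from some time on, the players follow $F_1,F_2$ and do not play $DD$ when $p+q\le r$. Then $z_t\to(p^*,\hat F_2(p^*))$.*

*Proof.* Lemma 3.1 for $h=r-p-q$ and $h=q-2p$ gives $p\ge r/3$ on $\Omega$. Denote lower and upper limits by bars.

If $c>F_1(\overline q)$, then player 1 eventually defects whenever $p_t>c$, so $\overline p\le c$ by Lemma 3.1. Similarly, $c<\hat F_1(\underline q)$ implies $\underline p\ge c$. The same holds for player 2, so

$$\hat F_1(\underline q)\le\underline p\le\overline p\le\hat F_1(\overline q),\qquad \hat F_2(\underline p)\le\underline q\le\overline q\le\hat F_2(\overline p).$$

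Hence $\Psi(\underline p)\le\underline p$ and $\overline p\le\Psi(\overline p)$. Since $\underline p>0$, we get $\underline p=\overline p=p^*$. The convergence of $q_t$ follows. ∎

For two semi-cooperative strategies, $\Psi$ is concave, equals $4s$ near $0$, and satisfies $\Psi(1)\le1$. The hypotheses therefore hold, with $p^*$ the unique positive fixed point of $\Psi$. Together with (3), this also gives Theorem 2.1.

Next we exclude oscillation along a switching line. Some care is needed, because the opponent may act differently above, below and exactly on the line. We consider affine functions $\ell$ with

$$\ell(CC),\ \ell(CD)<0<\ell(DC),\ \ell(DD).\tag{4}$$

For such $\ell$, the set $\{\ell=0\}$ is a graph over $0\le q\le1$.

**Lemma 3.3.** *Let $K_1,K_2$ be polygonal, let $\ell$ satisfy (4), and let $I\subset(0,1)$ be a nonempty open interval. Suppose that in the strip $\{q\in I\}$ player 1 cooperates where $\ell>0$ and defects where $\ell<0$. Then no trajectory satisfies*

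$$\Omega\cap\{q\in I\}=\{\ell=0\}\cap\{q\in I\}.$$

*Proof.* Suppose that some trajectory does, and put $w_t=t\ell(z_t)$. The other lines describing $K_1,K_2$ meet $\{\ell=0\}$ in finitely many points. After shrinking $I$, we may therefore assume the following at all large times with $q_t\in I$: we have $w_t=o(t)$, and $e_t$ equals a fixed vertex $e_+$, $e_0$ or $e_-$ according to the sign of $w_t$. Put

$$\alpha=-\ell(e_+)>0,\qquad \beta=\ell(e_-)>0.$$

A time with $w_t=0$ will be called a *tie*.

Let $J=[c,d]\subset I$ with $c<d$. A *crossing* of $J$ is a time interval $s\le t<s'$ such that $q_s$ and $q_{s'}$ lie on opposite sides of $J$, and $q_t\in J$ for $s<t<s'$. There are infinitely many crossings in each direction.

Let $N=s'-s$, and let $\mu$ be the frequency with which player 2 cooperates during the crossing. Then $s'q_{s'}=sq_s+N\mu$. This gives $N\ge(d-c)s'$. It also gives $\mu>d$ for upward crossings and $\mu<c$ for downward ones. Thus

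$$\mu\text{ has no limit along the crossings of }J.\tag{5}$$

Let $N_+,N_0,N_-$ count the signs of $w_t$ during a crossing. By (2),

$$-\alpha N_++\ell(e_0)N_0+\beta N_-=w_{s'}-w_s=o(N).$$

Suppose that $e_0\in\{e_+,e_-\}$, or that $N_0\le1$ in all late crossings of $J$. Then the frequencies of $e_+$ and $e_-$ tend to $\beta/(\alpha+\beta)$ and $\alpha/(\alpha+\beta)$, contrary to (5). So $e_+,e_0,e_-$ are distinct, and every $J$ has arbitrarily late crossings with at least two ties.

Summing (2) between consecutive ties of such a crossing gives $\ell(e_0)\in\Lambda:=\alpha\mathbb Z+\beta\mathbb Z$. Since

$$\ell(CC)+\ell(DD)=\ell(CD)+\ell(DC),$$

the value of $\ell$ at the fourth vertex also lies in $\Lambda$. Hence $w_t\in\Lambda$ for all $t$.

Suppose that $\alpha/\beta$ is irrational. The linear form $(tz,t)\mapsto t\ell(z)$ takes the values $-\alpha$ and $\beta$ on $\mathbb Z^3$, so its kernel in $\mathbb Z^3$ has rank at most one. The vectors $(tz_t,t)$ at any two ties differ by an element of this kernel. These vectors therefore lie on one line, and $z_t$ converges along the ties. This is impossible, because ties occur in arbitrarily late crossings of each of two disjoint intervals.

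Suppose that $\alpha/\beta$ is rational. Rescale $\ell$ so that $\alpha,\beta$ are coprime integers; then $w_t\in\mathbb Z$. In a late crossing, $w_t$ enters $(-\alpha,\beta]$ within $|w_s|$ steps. Until the first tie it remains there, and each step adds $\beta$ modulo $\alpha+\beta$. A tie therefore occurs within $|w_s|+\alpha+\beta=o(N)$ steps. For the rest of the crossing, the play repeats the block of actions between two consecutive ties. This block is the same in every late crossing, so $\mu$ has a limit, contrary to (5). ∎

**Corollary 3.4.** *Let $\ell$ satisfy (4), and let $K_1$ be polygonal with $\{\ell>0\}\subset K_1\subset\{\ell\ge0\}$. Then, for every polygonal $K_2$, every trajectory converges. If $\ell,K_1,K_2$ and the initial point are rational, the play is eventually periodic, and the limit is computable from these data and $t_0$.*

*Proof.* By Lemma 3.1 for $\pm\ell$, the sequence $w_t=t\ell(z_t)$ is bounded. So $\Omega$ is a connected subset of $\{\ell=0\}$, and by Lemma 3.3 it is a single point $z^*$.

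For rational data, $w_t$ takes finitely many values. The play is therefore eventually periodic if $e_t$ is eventually a function of $w_t$. This is the case if no other line describing $K_1,K_2$ passes through $z^*$.

Otherwise $z^*$ is rational, and $u_t=t(z_t-z^*)$ stays in a lattice. For large $t$, the vertex $e_t$ is a function of $u_t$, and $u_{t+1}=u_t+e_t-z^*$. So either $(u_t)$ is eventually periodic or $|u_t|\to\infty$. In the latter case $u_t/|u_t|$ tends to one of the two directions of the line $\{\ell=0\}$, because $w_t$ and the steps of $u_t$ are bounded. Then $e_t$ is again eventually a function of $w_t$.

The assertion that the play repeats a given word $W$ from time $T$ on is decidable. Indeed, for each affine function $h$ describing the strategies, it makes $t\,h(z_t)$ an explicit arithmetic progression along every residue class modulo $|W|$. We search through all pairs $(T,W)$ until one is confirmed, and output the mean of $W$. ∎

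## 4. Polygonal opponents of a semi-cooperative player

In this section player 1 uses $K_1=K_1(a,\varepsilon_1)$, with $a\in B$, $\varepsilon_1>0$ and threshold $F_1$. Since $x_2-x_1=3(p-q)$, the region described in the Introduction is

$$G=\{z\in\Sigma:\ q\le p\le F_1(q)\}.$$

It is a convex polygon with nonempty interior. For an egoist we have $\kappa<1$ and $G\subset\{p\le2q,\ q\le\eta/(1-\kappa)\}$. For every other $a$, the region contains the whole diagonal.

**Theorem 4.1.**

1. *If $K_2$ is polygonal, every trajectory of $(K_1,K_2)$ either converges or satisfies $\Omega\subset G$.*
2. *Every interior point of $G$ is a limit point of a divergent trajectory of $(K_1,K_2)$, for some polygonal $K_2$.*

*Proof.* 1. Lemma 3.1 for $h=-\ell_i$ gives $p\le F_1(q)$ on $\Omega$.

Next take $h=\min\{q,F_1(q)\}-p$. If $\ell_i(CC)\ge0$, then $\ell_i\ge q-p$ on $\Sigma$. So $h$ is the minimum of $q-p$ and those $\ell_i$ with $\ell_i(CC)<0$. All these functions are nonpositive at $CC$ and $CD$, and player 1 cooperates when $h>0$. Lemma 3.1 now gives

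$$\min\{q,F_1(q)\}\le p\le F_1(q)\quad\text{on }\Omega.$$

Over the relatively open set $V=\{q:F_1(q)<q\}$, the set $\Omega$ thus lies on the graph of $F_1$. If $\Omega\not\subset G$, the projection of $\Omega$ to the $q$-axis is an interval meeting $V$. If this interval is a point, so is $\Omega$.

Otherwise the projection contains an open interval $I\subset V$ over which $F_1(q)-p$ equals a single $\ell_i$. There $\ell_i<q-p$, so $\ell_i(CC)<0$ and $i\ne1$. Thus $\ell_i$ satisfies (4), contrary to Lemma 3.3.

2\. Let $z$ be an interior point of $G$. Choose $c>0$ so that $g=q-c(1-p)$ vanishes at $z$. The line $\{g=0\}$ passes through $CD$. Between $z$ and $CD$ it meets the graph of $F_1$ at a point $z''=(p'',q'')$, with $q''>0$. On the other side of $z$ it meets the diagonal, at a point where $p<F_1(q)$.

Choose $q_1\in(0,q''/2)$ so that $K_1$ coincides with $\{p\le2q\}$ in the strip $q\le2q_1$. Take a small $q_0\in(0,q_1)$ and put $z^0=(2q_0,q_0)$. Then $g(z^0)<0$, and the segment $[z^0,CC]$ meets $\{g=0\}$ at a point $z'$ close to the diagonal. So $z$ lies between $z'$ and $CD$. By concavity, $p<F_1(q)$ on $(z^0,z']$.

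Choose $\rho>0$ so that the closed set $A=\{q\ge q_1,\ F_1(q)-p\le\rho\}$ misses $[z^0,z']$. Let player 2 defect exactly on

$$\{g\ge0\}\ \cup\ A\ \cup\ (\{q>q_0\}\setminus K_1).$$

Suppose that at a large time $T$ the trajectory is in $K_1$, within $O(1/T)$ of $z^0$. Since $K_1$ is convex, $CC$ is played until $g\ge0$, which happens near $z'$. Then $CD$ is played, which preserves $t\,g(z_t)$. The trajectory passes within $O(1/T)$ of $z$ and leaves $K_1$ near $z''$.

The quantity $F_1(q)-p$ decreases under $CD$, and $DD$ is played only where it is nonpositive. It therefore stays below $O(1/T)<\rho$, and player 2 keeps defecting as long as $q\ge q_1$.

Put $w=t\ell_1(z_t)$. When $q$ falls to $2q_1$, at a time $T'$, we have $w\le O(T'/T)$. About $T'$ further rounds are needed to reach $q_1$. During these rounds, $CD$ lowers $w$ by one whenever $w\ge0$, and $DD$ preserves $w$ otherwise. So $w<0$ before $q$ falls below $q_1$. Also $w\ge-1$ throughout, because $w$ can decrease only when $w\ge0$.

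Now $DD$ is played until $q\le q_0$. One round of $DC$ follows and gives $1\le w<2$. The trajectory is again in $K_1$, within $O(1/t)$ of $z^0$, with a constant independent of the preceding cycle. Starting from $z^0$ at a large time, we therefore obtain infinitely many cycles, and $z,z^0\in\Omega$. ∎

We turn to the problem of deciding convergence. A FRACTRAN program [8] is a finite list $f=(f_1,\dots,f_k)$ of positive rationals. One step replaces a positive integer $n$ by the first of the numbers $f_jn$ that is an integer. The program halts if there is no such number. We use two known facts.

- Some program halts on a $\Sigma^0_1$-complete set of inputs ([8]; see also [9, Lemma 2.8]).
- Deciding whether a given program halts on all positive integers is $\Pi^0_2$-complete [9, Theorem 2.2].

From now on let $K_2=K_2(b,\varepsilon_2)$, with $b\in B$ and $\varepsilon_2>0$, and let $y$ be the limit from Theorem 2.1. Fix a rational $r\in(0,\frac16]$ so small that, in the triangle $\{p+q\le6r\}$,

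$$K_1\text{ and }K_1(b,\varepsilon_2)\text{ coincide with }\{p\le2q\},\qquad K_2\text{ coincides with }\{q\le2p\}.$$

Put $U=\{z\in\Sigma:\ p+q\le r\}$. Since $\Psi(r)=4r$, we have $p^*>r$ and $y\notin U$.

**Theorem 4.2.** *From a FRACTRAN program $f$ one can compute a positive integer $L$ and a rational polygonal set $H\subset U$ such that the profile $(K_1,K_2\setminus H)$ has the following properties.*

1. *For every integer $n\ge1$, the trajectory starting from $DD$ at time $Ln$ converges to $y$ if $f$ halts on $n$. Otherwise it stays in $U$ and diverges.*
2. *Every trajectory, from any initial point and time, either converges to $y$ or stays in $U$ and diverges. A divergent trajectory exists if and only if $f$ fails to halt on some input.*

*Moreover, there is a polygonal strategy $\tilde K_1$, independent of $f$, such that $(\tilde K_1,K_2\setminus H)$ is a $b$-equilibrium.*

Apart from one segment, $H$ is shaped like a saw with one tooth for each fraction. The tips of the teeth lie on a line through $CC$. A cooperating trajectory moves along this line and steps over a tip unless the corresponding fraction is applicable. If it lands on a tip, it is sent back to the foot of the saw, and the elapsed time is multiplied by that fraction.

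*Proof.* **Step 1. Leaving $U$ is final.** Let $H$ be any subset of $U$. Where $r<p+q\le2r$, at least one player cooperates, so $p+q$ increases. In one step $p+q$ loses at most half of its value. Hence a trajectory outside $U$ never returns to $U$. It is then a trajectory of $(K_1,K_2)$ and converges to $y$.

**Step 2. The construction.** Choose a prime $\pi$ dividing no denominator of $f$, so large that the numbers $g_j=f_j\pi^j$ satisfy

$$g_0:=1<g_1<\dots<g_k.$$

Powers of $\pi$ do not affect which fractions are applicable. So $(g_1,\dots,g_k)$ halts on the same inputs as $f$.

Choose a prime $M$ greater than all numerators of the $g_j$, with $L:=M-2\ge5g_k/r$. We describe the trajectory by the *state* $(P,Q,t)=(tp,tq,t)$ and use the linear forms

$$w=2Q-P,\qquad Y=MQ-t,\qquad X_j=LQ-g_j(t-P),\qquad \Delta=(L+1)P-LQ-t.$$

They satisfy

$$X_0=Y-w,\qquad \Delta=X_0-Lw.\tag{6}$$

Their increments in one round are

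$$
\begin{array}{c|cccc}
 & w & Y & X_j & \Delta\\ \hline
CC & 1 & L+1 & L & 0\\
CD & -1 & -1 & 0 & L\\
DC & 2 & L+1 & L-g_j & -L-1\\
DD & 0 & -1 & -g_j & -1
\end{array}
$$

Put $H=H_0\cup H_1$, where

$$H_0=U\cap\{X_0=0,\ Q\le P<2Q\},\qquad H_1=U\cap\Big\{Y>0,\ \Delta\ge\min_{0\le j\le k}|X_j|\Big\}.$$

The conditions are homogeneous, so they define rational polygonal subsets of $\Sigma$. The segment $H_0$ reads the input, and $H_1$ is the saw. Its *tips* are the points $\{\Delta=X_j=0\}$, $1\le j\le k$.

On $H_0$ we have $Y=w>0$. On $H_1$, the inequalities $\Delta\ge0$ and $t\ge Q$ give $P\ge Q$. Therefore

$$H\subset\{p\ge q>1/M\}.\tag{7}$$

Inside $U$ the play obeys two rules.

**(A)** If $w\ge0$, player 1 cooperates. If also $Q\le2P$, then $CD$ is played in $H$ and $CC$ outside $H$.

**(B)** If $w<0$, then $DD$ is played when $Y>0$ and $DC$ when $Y\le0$.

Rule (A) follows from the choice of $r$. For (B), a point of $U$ with $w<0$ lies in $K_2$, but neither in $K_1$ nor in $H_0$. If also $Y>0$, then (6) gives $\Delta>X_0>0$, so the point lies in $H_1$.

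**Step 3. One step of the program.** For a real $n\ge1$ with $Mn\in\mathbb Z$, put

$$S(n)=(2n+1,\ n+1,\ Mn+1).$$

We claim the following about the trajectory from $S(n)$.

*If none of the numbers $(g_j-1)n$, $j\ge1$, is an integer, the trajectory leaves $U$. Otherwise, for the least $j\ge1$ for which it is an integer, the trajectory passes through the $j$-th tip and reaches $S(g_jn)$ without leaving $U$.*

Mutual cooperation leads through the states $(2n+i,n+i,Mn+i)$, $i=1,2,\dots$ At these states

$$w=i,\qquad Y>0,\qquad \Delta=0,\qquad X_j=L(n+i-g_jn).$$

In particular, $X_0>0$. If such a state is in $U$, it belongs to $H$ exactly when $i=(g_j-1)n$ for some $j\ge1$. In the first case of the claim, $CC$ is therefore played until the trajectory leaves $U$.

In the second case put $n'=g_jn$. Note that $Mn'\in\mathbb Z$, because $n'-n\in\mathbb Z$. Every state of the cycle we now describe has $P+Q\le3n'+2\le5g_kn$ and $t>Ln$, and hence $p+q<r$.

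- Since the $g_j$ increase, $CC$ is played until $i=n'-n$. The trajectory is then at the $j$-th tip, with $Q=n'$.
- Now $CD$ is played. It keeps $X_j=0$ and $X_0=Li$, and it increases $\Delta$. By (6), $Y\ge L-1>0$ as long as $w\ge-1$. So the trajectory stays in $H_1$, and $CD$ continues until $w=-1$, that is, until $P=2n'+1$.
- By (B), $DD$ is played until $t=Mn'$.
- One round of $DC$ gives the state $(2n'+1,n'+1,Mn'+1)=S(n')$.

This proves the claim.

For an integer $n$, the condition $(g_j-1)n\in\mathbb Z$ says that $g_j$ is applicable. So the trajectory from $S(n)$ runs the program. If the program halts, the trajectory converges to $y$ by Step 1. If it does not, the trajectory stays in $U$ and visits some tip infinitely often. It also visits states $S(m)$ with $m\to\infty$, whose positions tend to $(2/M,1/M)$. This point has $X_0=0$, so it is not a tip. Hence the trajectory diverges.

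**Step 4. Proof of assertion 1.** Start from $(0,0,Ln)$. At the states $(i,i,Ln+i)$ we have $\Delta=-Ln<0$ and $X_0=L(i-n)$. So $CC$ is played $n$ times.

The states $(n+i,n,Ln+n+i)$, $0\le i<n$, lie in $H_0$. So $CD$ is played $n$ times, leading to $(2n,n,Mn)$. There $w=Y=0$, so this state is outside $H$, and $CC$ leads to $S(n)$. All these states lie in $U$, since $P+Q\le5n$ and $t\ge Ln$. Step 3 now applies.

**Step 5. Proof of assertion 2.** By Steps 1, 3 and 4, it suffices to show that any trajectory staying in $U$ visits $S(n)$ for some integer $n\ge1$.

Such a trajectory plays $DD$ infinitely often, since otherwise $\liminf(p_t+q_t)\ge1$. By (A) and (B), every run of $DD$ is finite and is followed by $DC$. While $w<0$, the value of $w$ does not decrease, and each $DC$ adds $2$. Hence $w\ge0$ at some time, and $w\ge-1$ ever after.

Consider a later run of $DD$ that starts after time $M$. During it $Q>t/M\ge1$. It ends in a state with

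$$w=-\omega,\quad 0<\omega\le1,\qquad\qquad Y=-\tau,\quad 0\le\tau<1.$$

After the following $DC$ we have $Q\le P$ and, by (6),

$$w=2-\omega>0,\qquad X_0=L-1-\tau+\omega>0,\qquad \Delta=-\tau-(L+1)(1-\omega).$$

Suppose that $\Delta<0$. In $U$, the inequalities $Q\le P$, $w>0$, $X_0>0$, $\Delta<0$ force $CC$, and $CC$ preserves them. The trajectory would then leave $U$.

So $\tau=0$ and $\omega=1$. This means that the state is $S(n)$ for a real $n\ge1$ with $Mn\in\mathbb Z$. By Step 3, some $(g_j-1)n$ with $j\ge1$ is an integer. The numerator of $g_j-1$ is positive and smaller than the prime $M$. Therefore $n$ cannot have denominator $M$, and it is an integer.

**Step 6. The equilibrium partner.** Put

$$\tilde K_1=K_1(b,\varepsilon_2)\cap\{4p\le\max(3q,\ 13q-10r)\}.$$

Its threshold $\tilde F_1$ is continuous and increasing. It equals $\frac34q$ on $[0,r]$ and is at least $\frac34q$ on $[r,2r]$. On $[2r,1]$ it equals the threshold of $K_1(b,\varepsilon_2)$.

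Both $\tilde K_1$ and $K_2\setminus H$ satisfy (3) with $v=b$. It remains to prove that every trajectory of this profile converges to $b$.

A point of $\{p+q\le2r\}$ outside $K_2$ has $p<q/2$, so it lies in $\tilde K_1$. As in Step 1, a trajectory outside $U$ never returns. If a trajectory stays in $U$, then Lemma 3.1 gives $4p-3q\le0$ on $\Omega$, whereas $4p-3q>1/M$ on $H$ by (7). In either case $H$ is visited only finitely often.

Afterwards the players follow $\tilde F_1$ and $F_2$, and $DD$ is not played in $U$. The function $\Psi$ of this pair satisfies $\Psi(s)\ge\frac32s$ on $[0,r]$. On $[r,1]$ it equals the corresponding function of $(K_1(b,\varepsilon_2),K_2)$, whose positive fixed point is $p_b$. Lemma 3.2 gives convergence to $b$. ∎

**Corollary 4.3.** *Fix $a,b,\varepsilon_1,\varepsilon_2$ and $r$ as above, and consider the profiles $(K_1,K_2\setminus H)$ with $H$ rational polygonal.*

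1. *Given $H\subset U$, it is $\Pi^0_2$-complete to decide whether all trajectories converge to $y$. It is $\Pi^0_2$-hard to decide whether they all converge.*
2. *For one fixed $H\subset U$, the set of times $T$ such that the trajectory from $DD$ at time $T$ converges to $y$ is $\Sigma^0_1$-complete.*
3. *Given $H\subset\Sigma$, it is undecidable whether the trajectory from $CD$ at time $1$ converges. If $a=b$, it is also undecidable whether the profile is a Nash equilibrium from this initial state, with upper limits as payoffs.*

*Proof.* The hardness statements in 1 and 2 follow from Theorem 4.2 and the two facts about FRACTRAN.

By Step 1, a trajectory converges to $y$ exactly when it leaves $U$. Inside $U$ all data are rational. This gives membership in $\Sigma^0_1$ for 2.

For 1, describe $U$ and the strategies inside $U$ by finitely many linear forms in $(P,Q,t)$ with integer coefficients. For fixed $t_0$, classify the initial states by the integer parts of these forms and by which of their values are integers. There are finitely many classes. Trajectories in one class have the same play while in $U$, and the same exit time. So all trajectories leave $U$ if and only if for every $t_0$ there is a $T$ such that no trajectory starting at $t_0$ stays in $U$ up to time $T$. For given $t_0$ and $T$, this is a decidable statement of linear real arithmetic. Hence the problem is in $\Pi^0_2$.

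For 3, given $f$ and $n$, add the segment $\{q=0,\ p>1/(Ln)\}$ to the set $H$ of Theorem 4.2. From the state $(1,0,1)$, the profile $DD$ is played until time $Ln$. Then $DC$ leads to $(1,1,Ln+1)$, the second state of Step 4. The added segment is never met again, so the trajectory converges exactly when $f$ halts on $n$.

Let $a=b$. If $f$ halts on $n$, the payoff is $b$, and by (3) neither player can gain by deviating. If it does not, player 2 receives at most $1+2r$. By switching to $K_2$ he receives $b_2$, and $b_2\ge1+6r$ because $(4r,2r)\in K_1$. ∎

**Remark 4.4.** The simulation can be made to run from an open set of initial points. At each tip, add to $H$ a small closed rational triangle with a vertex at that tip. Let the rest of the triangle lie in $U\cap\{\Delta<0\}$, and let the vector $(-3,-1)$ point from the tip into its interior. For an integer $n$, the trajectory from $S(n)$ has $\Delta\ge0$ while in $U$, so it is unchanged.

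Now displace its initial $(P,Q)$ by a sufficiently small vector with direction close to $(-3,-1)$. The displacement stays constant while the play is unchanged. The integer forms describing the strategies in $U$ take integer values on the original trajectory, so their nonzero values keep their signs. Zeros of $w$ become positive, and zeros of $Y$ and $\Delta$ become negative.

Thus player 1 acts as before. Player 2 still defects at the tips, now because of the triangles, and at the other visited points of $H_1$, where the defining inequalities are strict. He still cooperates at all remaining states. Hence, for an open set of initial points at time $Mn+1$, the trajectory converges exactly when $f$ halts on $n$. Assertion 2 of Theorem 4.2 is not claimed for this enlarged set.
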